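# Optimal Change Point Detection via Multivariate Singular Spectrum Analysis, without Spectral or Separation Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online change point detection (CPD) for $N$ noisy time series that follow the spatio-temporal model of multivariate singular spectrum analysis (mSSA). Alanqary, Alomar and Shah obtained a mean time to false alarm of $\exp(\Omega(h))$ with a delay of $O(h)$. Their delay bound is conditional on successful training, and it needs a balanced spectrum and well-separated subspaces. We remove these conditions and determine the optimal trade-off, including its leading constant. Our polynomial-time algorithm has mean time to false alarm at least $e^h$ for every pre-change signal in the model. For a fixed change with signal-to-noise ratio $\rho$ per step, its delay is $(2+o(1))h/\rho$, which cannot be improved even if both signals are known. If $N$ grows with $h$ at any rate and the change has spatial rank $r$, it attains the minimax delay $(1+o(1))w/\rho$, where $w-Nr\log(1+w/(Nr))=2h$. These results follow from a finite-sample bound, which also extends to multiple change points. The training length must grow with $h$, and we show that no algorithm can avoid this.

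## 1 Introduction

Mixtures of harmonics, trends and damped oscillations have lagged vectors that lie in a low-dimensional subspace. SSA detects changes in such series by estimating this subspace and monitoring the distance of new data from it [16]. Alanqary, Alomar and Shah [1] gave finite-sample guarantees for a multivariate version of this method, under the model of [2]. Their Theorems 4.1–4.3 bound the average running length without a change ($ARL_0$) and with one ($ARL_1$).

That analysis leaves two questions open. The first is which changes can be detected. The condition in [1] forces the pre- and post-change subspaces to intersect trivially. It therefore excludes a change of amplitude, and any change that preserves a trend or a seasonal component. Three of the four synthetic datasets in [1] are of this kind.

The second is how fast detection can be. The constants in [1] depend on the dimension, the lag and the signal, and no lower bound is given. The general optimality theory for non-stationary changes [11, 13, 4] takes the pre-change law as known. Here the pre-change mean is unknown, varies with time, and may be arbitrarily larger than the change.

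**Summary of contributions.**

1. We give an mSSA algorithm with $ARL_0\ge e^h$ for all pre-change signals of a given order, whatever their amplitudes and frequencies (Theorem 4.1).
2. We bound its expected delay, for every change time, by the time the change needs to accumulate an explicit amount of energy (Theorem 4.2). This is our main result.
3. We show that this amount is optimal up to a factor $1+o(1)$, uniformly in $N$ (Theorem 4.3 and Corollary 4.1).
4. We obtain a guarantee for multiple change points (Corollary 4.2), which [1, Section 7] leaves open.

**Related work.** Appendix A discusses earlier results and the sources of our techniques.

Table 1: Comparison with Theorems 4.1–4.3 of [1].

| | [1] | This work |
|---|---|---|
| $ARL_0$ | $C_0e^{C_1h}$ | $e^h$ |
| Delay | $O(h)$, given a training event | $(1+o(1))\times$ optimal, no training event |
| Change time | First step after training | Any step after training |
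| Pre-change signal | Bounded, balanced spectrum | No amplitude or spectral condition |
| Subspaces | Separated | May intersect or coincide |
| Tuning uses | Noise level, exact order, signal-dependent drift | Noise level, bounds on order and delay |
| Training length | Independent of $h$ | Proportional to the delay at fixed accuracy |

## 2 Problem Setup

For $t=1,2,\dots$ we observe $\mathbf X(t)\in\mathbb R^N$, where
$$
\mathbf X(t)=\begin{cases}\mathbf f_0(t)+\sigma\xi(t)&t<\tau,\\ \mathbf f_1(t)+\sigma\xi(t)&t\ge\tau.\end{cases}
$$
The signals and the change point $\tau$ are deterministic and unknown. The first $T_0$ observations contain no change. A detector is a stopping time $\hat\tau>T_0$. As in [1], $\mathbf X(t-L+1:t)$ is the $L\times N$ lagged matrix whose rows are $\mathbf X(t-L+1),\dots,\mathbf X(t)$.

### 2.1 Time Series Model

**Definition 2.1** (Signals of order at most $k$). *A vector sequence $g$ belongs to $\mathcal F_k$ if there is a real monic polynomial $\sum_{j=0}^kp_jz^j$, with all roots in the closed unit disk, such that $\sum_jp_jg(t+j)=0$ for all $t\ge1$.*

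This class contains sums of products of polynomials, harmonics and decaying exponentials. Roots may be repeated or arbitrarily close.

It also contains the signals analyzed in [1]. Those are bounded, and all their lagged vectors lie in one subspace of dimension $k<L$ [1, Section 2.2 and footnote 1]. The first $k+1$ coordinates are linearly dependent on that subspace, which gives a recurrence. If $z$ is a nonzero root of the minimal recurrence, applying the other factors to $g$ leaves a nonzero bounded multiple of $z^t$. Hence $|z|\le1$.

### 2.2 Changes in the Model

Define the normalized change and its energy by
$$
\Delta(s)=\frac{(\mathbf f_1-\mathbf f_0)(\tau+s-1)}{\sigma},\qquad \mathcal E(d)=\sum_{s=1}^d\|\Delta(s)\|^2 .
$$
Let $\Delta_d$ be the $d\times N$ matrix with rows $\Delta(1),\dots,\Delta(d)$. The *spatial rank* of $\Delta$ is the dimension of the span of its values. If $\mathbf f_i$ has order $k_i$ and $R_i$ spatial factors, then $\Delta\in\mathcal F_{k_0+k_1}$ and its spatial rank is at most $R_0+R_1$.

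The energy needed for detection is described by the chi-square rate function and its inverse on $[0,\infty)$:
$$
\psi_m(w)=\tfrac12\big(w-m\log(1+w/m)\big),\qquad \Psi_m=\psi_m^{-1}.
$$
We have $\Psi_m(h)\sim2h$ when $m\ll h$, and $\Psi_m(h)\sim2\sqrt{mh}$ when $m\gg h$.

## 3 Algorithm

The algorithm projects a lagged matrix away from an estimated signal subspace, and keeps only the last few rows of the residual. We will show that the signal subspace has little weight on these rows. The projection therefore removes $\mathbf f_0$ and leaves a recent change almost intact, even if the change does not alter the subspace. A Fourier transform and a second SVD then collect the energy of the change.

### 3.1 Algorithm Description

The parameters are a level $h\ge1$, an order bound $k$, a maximal window $D\in\mathbb Z^+$ and an accuracy $\varepsilon\in(0,1]$. We divide the data by $\sigma$. For a sufficiently large absolute constant $C_*$, set
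$$
A=\lceil C_*k/\varepsilon\rceil,\quad \eta=k/A,\quad x=h+A^{13}\log^3(eD),\quad \beta=\sqrt{Nx}+x,\quad M=2A^8D. \tag{1}
$$
At each time $t>T_0$ and for each $d\in[D]$, we run the following *test $(t,d)$*, with
$$
L=A^2d,\qquad n=A^6L,\qquad K=\min\{d,6A^5\},\qquad \theta=LA^4\beta/k .
$$

**Step I: Base Matrix Construction.** Concatenate the $n$ lagged matrices $\mathbf X(s-L+1:s)$, for $t-L-n<s\le t-L$, into $Z\in\mathbb R^{L\times Nn}$. Up to the order of its columns, $Z$ is a stacked Hankel matrix.

**Step II: Subspace Estimation.** Let $\hat P$ be the orthogonal projector onto the left singular vectors of $Z$ whose squared singular values exceed $Nn+\theta$.

**Step III: Detection Scores.** Let $J\in\mathbb R^{d\times L}$ select the last $d$ coordinates. Take a polar decomposition
$$
J(I-\hat P)=\Sigma^{1/2}O,\qquad \Sigma=I-J\hat PJ^T,\qquad OO^T=I_d .
$$
Split $[d]$ into the dyadic blocks $[2^j,2^{j+1})\cap[d]$. Let $\Phi$ be the orthogonal matrix that applies the real discrete Fourier transform on each block, and put
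$$
Y=\Phi\,O\,\mathbf X(t-L+1:t)\in\mathbb R^{d\times N}.
$$
Write $Y_S$ for the rows indexed by $S$, and let $\hat S$ index the $K$ rows of largest norm. For $1\le r\le\min\{k,K\}$, the score $Q_r$ is the sum of the $r$ largest eigenvalues of $Y_{\hat S}Y_{\hat S}^T-NI$.

**Step IV: Sequential Test.** The test *fires* if $Q_r\ge(1+\varepsilon/2)\Psi_{Nr}(x)$ for some $r$. The estimate $\hat\tau$ is the first time at which a test fires.

### 3.2 Choice of Parameters

Each test reads the last $n+2L-1\le M$ observations. The work per step is polynomial in $N$, $D$ and $k/\varepsilon$. Neither the exact order nor the spatial rank is an input. The window $D$ enters the threshold only through its logarithm, so it can be chosen generously when enough training data are available.

## 4 Theoretical Analysis

Throughout, $C$ and $c$ denote positive absolute constants that do not depend on $C_*$.

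**Average running length.** We use
$$
ARL_0=\mathbb E_\infty[\hat\tau-T_0],\qquad ARL_1(\tau)=\mathbb E_\tau[\hat\tau-\tau+1\mid\hat\tau\ge\tau],
$$
where the subscript is the change time. The delay in [1] is $ARL_1(T_0+1)$. The supremum over $\tau$ is Pollak's criterion [19].

**Operating assumptions.**

**Assumption 4.1** (Model and training). *$\mathbf f_0\in\mathcal F_k$, $\Delta\in\mathcal F_k$, and $T_0\ge M$.*

**Assumption 4.2** (Gaussian noise). *The entries of the $\xi(t)$ are i.i.d. standard normal, and $\sigma$ is known.*

These assumptions do not allow the signal subspace to be recovered, since some components may be very weak. They do allow the signal to be removed.

**Proposition 4.1.** *Let Assumptions 4.1 and 4.2 hold, and consider a test $(t,d)$. Suppose that $\tau=t-d+1$, or that $\tau>t$, in which case we set $\Delta_d=0$. Given $Z$, we have $Y=\mu+\Xi$, where $\mu$ is fixed and $\Xi$ has i.i.d. standard normal entries. With probability at least $1-2e^{-20x}$,*
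$$
\|\mu-\Phi\Delta_d\|_F\le C\eta\big(\|\Delta_d\|_F+\sqrt\beta\big). \tag{2}
$$

**Main results.** All proofs are in Appendix B.

**Theorem 4.1** (Bound on $ARL_0$). *Under Assumptions 4.1 and 4.2, $ARL_0\ge e^h$.*

**Theorem 4.2** (Bound on $ARL_1$). *Let Assumptions 4.1 and 4.2 hold, let $\tau>T_0$, and let $\Delta$ have spatial rank at most $r$. With $x$ as in (1), define*
$$
d_\Delta=\min\{d:\ \mathcal E(d)\ge(1+\varepsilon)\Psi_{Nr}(x)\}.
$$

*(a) If $d_\Delta\le D$, then $P_\tau(\hat\tau-\tau+1>d_\Delta\mid\hat\tau\ge\tau)\le e^{-h/A^7}$.*

*(b) If $\mathcal E(D)\ge A^6\beta$, then*
$$
ARL_1(\tau)\le d_\Delta+\varepsilon .
$$

The next result applies to all detectors, including those designed with knowledge of $\mathbf f_0$.

**Theorem 4.3** (Lower bound). *Let Assumption 4.2 hold, and let a detector have $ARL_0\ge e^h$ under $\mathbf f_0$, where $h\ge1$. Fix $d\in\mathbb Z^+$ and $\varepsilon\in(0,1)$, and put $\kappa=C/(\varepsilon^2h)+Cde^{-\varepsilon h/4}/\varepsilon$. There is $\tau>T_0$ with the following properties.*

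*(a) $ARL_1(\tau)\ge(1-\kappa)d$ for every change with $\mathcal E(d)\le2(1-\varepsilon)h$.*

*(b) If $r$ divides $d$ and $\rho d\le(1-\varepsilon)\Psi_{Nr}(h)$, then $ARL_1(\tau)\ge(1-\kappa)d$ for some $r$-periodic $\Delta$ with $\mathcal E(r)=\rho r$.*

**Corollary 4.1** (Optimal trade-off). *Let $h\to\infty$. The infima below are over detectors with $ARL_0\ge e^h$ for all $\mathbf f_0\in\mathcal F_k$. The algorithm of Section 3 attains both to first order.*

*(a) Fix $N$, $k$, and signals with $\mathbf f_0,\ \mathbf f_1-\mathbf f_0\in\mathcal F_k$. Suppose that $\mathbf f_1-\mathbf f_0$ is bounded, $\rho=\lim_d\mathcal E(d)/d>0$, and $T_0/h\to\infty$. Then*
$$
\inf_{\hat\tau}\sup_{\tau}ARL_1(\tau)=(1+o(1))\frac{2h}{\rho}.
$$
*The same value is optimal when both signals are known and $ARL_0\ge e^h$ is required only under the true $\mathbf f_0$.*

*(b) Let $N$, $k$, $r\le k$, $\rho>0$ and $b\ge r$ depend on $h$, and put $d^*=\Psi_{Nr}(h)/\rho$. Let $\mathcal C$ consist of the pairs $\mathbf f_0,\Delta\in\mathcal F_k$ such that $\Delta$ has spatial rank at most $r$ and $\mathcal E(d)\ge\rho(d-b)$ for all $d$. Suppose that $b=o(d^*)$, $k^{13}\log^3(kd^*)=o(h)$ and $T_0/(k^{14}d^*)\to\infty$. Then*
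$$
\inf_{\hat\tau}\sup_{\mathcal C}\sup_\tau ARL_1(\tau)=(1+o(1))\frac{\Psi_{Nr}(h)}{\rho}.
$$

*Interpretation.* To first order, nothing is lost by not knowing the pre-change signal or the frequencies of the change. The only cost comes from the $Nr$ unknown spatial loadings of the change, and it vanishes when $Nr=o(h)$. For fixed $k$ and $\varepsilon$, a training length of $O(d^*)$ gives a delay within a factor $1+\varepsilon+o(1)$ of the optimum.

In [1], $T_0$ is fixed and the delay is conditioned on a training event. Without that conditioning, $T_0$ has to grow with $h$.

**Proposition 4.2.** *Let Assumption 4.2 hold, and let a detector have $ARL_0\ge e^h$ for the zero signal. For each $\rho>0$ there is a constant signal $\mathbf f_0$ with $\|\mathbf f_0\|^2=\rho\sigma^2$ such that a change to $\mathbf f_1=0$ has $ARL_1(T_0+1)\ge\exp(h-\rho T_0/2)$.*

So our training length has the optimal order $h/\rho$ when $k$ and $\varepsilon$ are fixed and $Nr=O(h)$.

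For multiple changes, we resume testing $M$ steps after each alarm.

**Corollary 4.2** (Multiple change points). *Let Assumption 4.2 hold. Let changes occur at $M\le T_0<\tau_1<\dots<\tau_\ell\le T-D$, with gaps of at least $M+D$. Suppose that each segment follows a signal in $\mathcal F_k$, and that each change $\Delta^{(j)}$ lies in $\mathcal F_k$ and has $d_{\Delta^{(j)}}\le D$. With probability at least $1-Te^{-h}-\ell e^{-h/A^7}$, there are exactly $\ell$ alarms up to time $T$, and the $j$-th lies in $[\tau_j,\tau_j+d_{\Delta^{(j)}})$.*

## 5 Limitations

Our guarantees are for the algorithm of Section 3, and we do not claim them for the CUSUM rule of [1]. The powers of $k/\varepsilon$ are large and have not been optimized. The stated parameters are therefore too conservative for practical use, and we report no experiments. The exact constant relies on Gaussian noise of known variance. We do not determine the shortest possible training length when $Nr\gg h$.

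## A Related Work

**Singular Spectrum Analysis.** Hankel matrices were used for CPD in [16]. The work closest to ours is [1], which uses Page matrices and also proposes a moving base matrix without analyzing it. We know of no later improvement of its theorems.

Its constants can be compared with Corollary 4.1(a). Take $\sigma=1$ and use the notation of [1]. Its bounds (34) and (52) give a delay per unit of $\log ARL_0$ that is no smaller than $2L/(\omega x^*)$. With $u=c-N(L-k)$, its (30) and (41) give $x^*\le u/(2c)$ and $\omega+u\le L\rho$. That ratio is therefore at least $4/\rho+4N(1-k/L)/\rho^2$, whereas the optimum is $2/\rho$.

**Recurrent Signals.** Juditsky and Nemirovski [7] test for oscillations in the presence of a nuisance with known frequencies. Ostrovskii [17] estimates and detects solutions of unknown recurrences at rates optimal up to logarithms. Both treat one series and a fixed sample, and both have better dependence on $k$ than we do. The principle that recurrent signals concentrate in the Fourier domain comes from this line of work. Lemma B.5 is a version that retains almost all of the energy, as an exact constant requires.

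**Sequential Hypothesis Testing.** First-order optimality is known for non-stationary changes from a known law [11, 13, 4] and for an emerging covariance spike in i.i.d. data [22]. Mei [15] treats unknown pre-change parameters for i.i.d. observations. Sharp constants for offline testing of a dense mean change appear in [14]. None of these covers an unknown, time-varying pre-change signal.

**Sources of techniques.** Window-limited scans are classical [11]. Selecting rows by energy before an SVD is due to Johnstone and Lu [6]. Lemma B.3 is a discrete form of an inequality of Halász and Kós, proved by their method; see [8, 3]. Bounds like Lemma B.4 are known for partial random circulant matrices [9]. The first step of Lemma B.5 is inspired by Peller's dyadic analysis of Hankel operators [18]. The induction in Appendix B.3 is that of the Lovász local lemma. Theorem 4.3 combines two standard tools, Lai's block argument [11] and a spherical prior [5]. Our contribution is the matching upper bound in the mSSA model.

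## B Proofs of Results in Section 4

We take $\sigma=1$. The constant $C_*$ is chosen last. Since $\eta\le\varepsilon/C_*$ and $A\ge C_*$, we may assume that $A$ is large and that $C\eta\le\varepsilon/4$ for each of the finitely many constants $C$ below. We write $\|\cdot\|_*$ for the nuclear norm and $\langle\cdot,\cdot\rangle$ for the trace inner product.

### B.1 Helper Lemmas

**Concentration inequalities.**

**Lemma B.1** (Known bounds). *Let $y>0$.*

1. *[12, Lemma 1] Each of the events $\chi_m^2-m\ge2\sqrt{my}+2y$ and $\chi^2_m-m\le-2\sqrt{my}$ has probability at most $e^{-y}$.*
2. *[21, Theorem 4.6.1] A $K\times N$ standard Gaussian matrix $\Xi$ satisfies $\|\Xi\Xi^T-NI\|_{op}\le C(\sqrt{N(K+y)}+K+y)$ with probability at least $1-2e^{-y}$.*
3. *(Gaussian concentration) An $a$-Lipschitz function of a standard Gaussian vector exceeds its median by more than $a\sqrt{2y}$ with probability at most $e^{-y}$.*
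4. *[20, Theorem 4.1] Let $B_i$ be symmetric $L\times L$ matrices with $\|\sum B_i^2\|_{op}=v$, and let $\gamma_i$ be independent standard normals. Then $P(\|\sum\gamma_iB_i\|_{op}\ge y)\le2Le^{-y^2/(2v)}$.*
5. *[20, Theorem 6.2] Let $X_1,\dots,X_b$ be independent, centered, symmetric $L\times L$ matrices with $\mathbb E\|X_i\|_{op}^p\le p!R^p$ for all integers $p\ge2$. Then $P(\|\sum X_i\|_{op}\ge y)\le2L\exp(-y^2/(4bR^2+2Ry))$.*

**Lemma B.2.** *The function $\Psi_m(y)$ increases in $m$ and $y$, is concave in $y$, and satisfies*
$$
\max\{2y,2\sqrt{my}\}\le\Psi_m(y)\le2\sqrt{my}+2y,\qquad P(\chi^2_m\ge m+\Psi_m(y))\le e^{-y}.
$$
*For $y\ge1$ and $a\in(0,1]$,*
$$
P\big(\chi_m^2\ge m+(1-a)\Psi_m(y)\big)\ge c\,a\,e^{-(1-a/2)y}. \tag{3}
$$

*Proof.* The function $\psi_m(w)$ is convex and increasing in $w$, decreasing in $m$, and at most $\min\{w/2,w^2/(4m)\}$. This gives the monotonicity, the concavity and the lower bound on $\Psi_m$. The upper bound follows from $1+2u+2u^2\le e^{2u}$ with $u=\sqrt{y/m}$. The upper tail bound is Chernoff's.

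The $\chi_m^2$ density $p$ satisfies $p(m+w)=p(m)e^{-\psi_m(w)}/(1+w/m)$, and $p(m)\ge c/\sqrt m$ by Stirling's formula. Write $\Psi=\Psi_m(y)$ and integrate over $w\in[(1-a)\Psi,(1-a/2)\Psi]$. Convexity gives $\psi_m(w)\le(1-a/2)y$ there. The integral is thus at least $ca\,e^{-(1-a/2)y}/(\sqrt m/\Psi+1/\sqrt m)$, and the denominator is at most $3/2$. $\square$

In particular,
$$
\beta\le\Psi_{Nr}(x)\le2\sqrt r\,\beta. \tag{4}
$$

**Extrapolation of recurrent signals.**

**Lemma B.3.** *If $g\in\mathcal F_k$ and $n\ge k^2j$, then for $1\le i\le j$,*
$$
\|g(n+i)\|^2\le\frac{Ck^2}{n}\sum_{u=1}^n\|g(u)\|^2 .
$$

*Proof.* Let $m=\lfloor n/k\rfloor\ge k$. By [10] (see also [3, Section 1]), there is a polynomial $q$ of degree at most $m$ with $q(0)=1$, $q(1)=0$ and
$$
\max_{|w|\le1}|q(w)|=\sec^{m+1}\!\big(\pi/(2m+2)\big)\le e^{3/m}.
$$
Let $z_1,\dots,z_k$ be the roots of the recurrence, and write $\prod_lq(z_lw)=1-\sum_{u=1}^{km}a_uw^u$. Parseval's identity gives $\sum|a_u|^2\le e^{6k/m}-1\le Ck^2/n$.

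This product equals $\prod_l(1-z_lw)$ times a polynomial of degree at most $km-k$. Hence $g(t)=\sum_ua_ug(t-u)$ for $t>n$, and by Cauchy–Schwarz,
$$
\|g(t)\|^2\le\frac{Ck^2}n\sum_{u<t}\|g(u)\|^2\qquad(t>n).
$$
Over $j$ steps, the sum on the right grows by a factor of at most $(1+Ck^2/n)^j\le e^C$. $\square$

**Hankel noise.**

**Lemma B.4.** *Let $H$ be the noise part of $Z$, and let $\Pi$ be a fixed orthogonal projector on $\mathbb R^{Nn}$ of rank at most $k$. With probability at least $1-2e^{-20x}$,*
$$
\max\big\{\|HH^T-NnI\|_{op},\ \|H\Pi\|_{op}^2\big\}\le\lambda:=CLA^3\beta .
$$

*Proof.* Put $\nu=Nn$. Split the Hankel matrix of each series into $A^6$ consecutive square blocks $H_i$, which gives $\nu/L$ blocks in all. The blocks in even positions are independent, and so are those in odd positions.

Each $H_i$ is a Gaussian series in antidiagonal $0/1$ matrices, with $\mathbb EH_iH_i^T=LI$. By Lemma B.1(4), $P(\|H_i\|_{op}^2\ge2L(\log(2L)+y))\le e^{-y}$. So $H_iH_i^T-LI$ satisfies the moment condition of Lemma B.1(5) with $R=CL\log(2L)$. Apply that bound to each parity class. With probability at least $3/4$,
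$$
\|HH^T-\nu I\|_{op}\le C(a\sqrt\nu+a^2),\qquad a=\sqrt L\log^{3/2}(2L).
$$
Let $V=\max_{i\le L}|s_i(H)-\sqrt\nu|$, where the $s_i$ are the singular values. Since $|s-\sqrt\nu|\le\min\{|s^2-\nu|/\sqrt\nu,\ |s^2-\nu|^{1/2}\}$, the median of $V$ is at most $Ca$.

Each noise variable appears at most $L$ times in $H$, so $V$ is $\sqrt L$-Lipschitz. Also $\log^3(2L)\le x$. Lemma B.1(3) gives $V\le C\sqrt{Lx}$ with probability at least $1-e^{-20x}$. On this event,
$$
\|HH^T-\nu I\|_{op}\le2V\sqrt\nu+V^2\le CL(A^3\sqrt{Nx}+x).
$$

Finally, each row of $H$ is a standard Gaussian vector, so $\mathbb E\|H\Pi\|_F^2\le Lk\le Lx$. The function $\|H\Pi\|_F$ is also $\sqrt L$-Lipschitz. Hence $\|H\Pi\|_F^2\le CLx$ with probability at least $1-e^{-20x}$. $\square$

**Concentration of energy.**

**Lemma B.5.** *If $\Delta\in\mathcal F_k$, there is $S^*\subseteq[d]$ with $|S^*|=K$ and $\|(\Phi\Delta_d)_{S^*}\|_F^2\ge(1-C\eta)\mathcal E(d)$.*

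*Proof.* Write $\mathcal E=\mathcal E(d)$ and assume $\mathcal E>0$. It suffices to find a set of size at most $6A^5$.

**Step I. Few dyadic blocks carry the energy.** Let $d'=\lceil d/2\rceil$. Call a dyadic block *light* if it lies in $[d']$ and has energy at most $\eta^2\mathcal E/k$. At most two blocks are not contained in $[d']$. So at most $k/\eta^2+2\le3A^2/k$ blocks are not light.

Let $\Delta'$ equal $\Delta$ on the light blocks and zero elsewhere. Define the $d'\times Nd'$ matrix $B$ with row-vector entries
$$
B_{ab}=(ab)^{-1/4}\Delta(a+b-1)^T,\qquad a,b\in[d'],
$$
and define $B'$ from $\Delta'$ in the same way. The matrix $B$ is a stacked Hankel matrix with rescaled rows and columns, so its rank is at most $k$. For every $s\ge1$, we have $1\le\sum_{a=1}^s(a(s+1-a))^{-1/2}\le4$. Therefore
$$
\|B\|_*\le\sqrt k\,\|B\|_F\le2\sqrt{k\mathcal E},\qquad \sum_s\|\Delta'(s)\|^2\le\langle B,B'\rangle .
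$$

Consider the submatrix of $B'$ with $a\in[2^i,2^{i+1})$ and $b\in[2^j,2^{j+1})$, where $i\le j$. It involves only times in $[2^j,2^{j+2})$, each at most $2^i$ times. Its squared Frobenius norm is thus at most $2^{1-(j-i)/2}\eta^2\mathcal E/k$. The case $i>j$ is symmetric. The Schur test for the matrix of block norms gives $\|B'\|_{op}\le C\eta\sqrt{\mathcal E/k}$. Hence the light blocks have total energy at most $\|B\|_*\|B'\|_{op}\le C\eta\mathcal E$.

**Step II. Few frequencies carry each remaining block.** If a remaining block has length $b\le2kA^3$, keep all its coordinates. Otherwise, let $y(0),\dots,y(b-1)$ be the values of $\Delta$ on it. The block starts at a time that is at least $b$, so Lemma B.3 gives $\|y(u)\|^2\le Ck^2\mathcal E/b$.

Form the $b\times Nb$ matrix $R_{uv}=y((u+v)\bmod b)^T$. Then $RR^T$ is circulant with eigenvalues $b\|\hat y(l)\|^2$, where $\hat y$ is the unitary Fourier transform of $y$.

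Split the rows of $R$ into at most $A^3$ consecutive groups of size at most $s=\lceil b/A^3\rceil$. Within a group, a column that does not wrap from $y(b-1)$ to $y(0)$ is a segment of a solution of the recurrence. Such columns span at most $k$ dimensions. Setting the wrapping columns to zero in each group therefore yields a matrix $R'$ of rank at most $kA^3$.

The deleted entries involve only the first $s$ and the last $s$ values of $y$, and each value occurs $b$ times in $R$. So
$$
\|R-R'\|_F^2\le b\cdot2s\cdot Ck^2\mathcal E/b\le b\cdot Ck^2\mathcal E/A^3 .
$$
By the Eckart–Young theorem, the frequencies outside the $kA^3$ largest have energy at most $Ck^2\mathcal E/A^3$. We keep the at most $2kA^3$ sine and cosine coordinates of those largest frequencies.

In total we keep at most $(3A^2/k)(2kA^3)=6A^5$ coordinates. The energy lost in this step is at most $(3A^2/k)\,Ck^2\mathcal E/A^3\le C\eta\mathcal E$. $\square$

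### B.2 Proof of Proposition 4.1

The matrix $Z$ uses times up to $t-L$, so it is independent of $\mathbf X(t-L+1:t)$. Since $\Phi O$ has orthonormal rows, the representation $Y=\mu+\Xi$ follows. This part holds for any sequence of means.

**Step I. The estimated projector.** Write $Z=F+H$, with $F$ the signal part. The columns of $F$ lie in the space $\mathbb L_0$ of length-$L$ segments of solutions of the recurrence of $\mathbf f_0$. This space has dimension at most $k$. Let $P_0$ project onto $\mathbb L_0$, and let $\Pi$ project onto the row space of $F$. We work on the event of Lemma B.4.

Put $G=H\Pi$ and $\Gamma=ZZ^T-NnI$. Then $FH^T=FG^T$ and $FG^T+GF^T\succeq-\frac12FF^T-2GG^T$. Hence
$$
\Gamma+3\lambda I\succeq\tfrac12FF^T\succeq0 . \tag{5}
$$
Note that $\lambda/\theta=C\eta\le1$. A unit vector $w$ with $\hat Pw=0$ has $w^T\Gamma w\le\theta$, so (5) gives $\|F^Tw\|^2\le8\theta$. As $F$ has rank at most $k$,
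$$
\|(I-\hat P)F\|_F^2\le8k\theta . \tag{6}
$$
By (5) and the definition of $\hat P$, we also have $\Gamma+3\lambda I\succeq\theta\hat P$. A unit vector $w\perp\mathbb L_0$ has $w^T\Gamma w\le\lambda$, so $\theta\|\hat Pw\|^2\le4\lambda$. Thus
$$
\|(I-P_0)\hat P\|_{op}^2\le C\eta . \tag{7}
$$

**Step II. The change is preserved.** Lemma B.3, with $L-d$ in place of $n$ and $j=d$, gives $\|JP_0\|_{op}^2\le Ck^2d/(L-d)\le C\eta^2$. Together with (7), this yields $\|J\hat P\|_{op}^2\le C\eta$. So $(1-C\eta)I\preceq\Sigma\preceq I$ and $O=\Sigma^{-1/2}J(I-\hat P)$. In particular,
$$
O=O(I-\hat P),\qquad OJ^T=\Sigma^{1/2},\qquad\|\Sigma^{1/2}-I\|_{op}\le C\eta. \tag{8}
$$

**Step III. The pre-change signal is removed.** For the realized $\hat P$, the matrix sequence $g(s)=(I-\hat P)\mathbf f_0(s-L+1:s)$ satisfies the recurrence of $\mathbf f_0$. Its energy over the $n$ indices $t-L-n<s\le t-L$ is the left side of (6). Since $n\ge k^2L$, Lemma B.3 gives
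$$
\|g(t)\|_F^2\le Ck^3\theta/n=C\eta^2\beta .
$$
The mean of $\mathbf X(t-L+1:t)$ is $\mathbf f_0(t-L+1:t)+J^T\Delta_d$. By (8), $\mu=\Phi(Og(t)+\Sigma^{1/2}\Delta_d)$, and (2) follows. $\square$

### B.3 Proof of Theorem 4.1

**Step I. Uniform noise bounds.** Fix a test and condition on $Z$. For $|S|=K$, put $W_S=\Xi_S\Xi_S^T-NI$, so that
$$
Y_SY_S^T-NI=\mu_S\mu_S^T+W_S+\mu_S\Xi_S^T+\Xi_S\mu_S^T . \tag{9}
$$
The score $Q_r$ is the maximum of $\langle P,Y_{\hat S}Y_{\hat S}^T-NI\rangle$ over orthogonal projectors $P$ of rank $r$.

Let $z\ge K\log(eD)$. With probability at least $1-Ce^{-z}$, all $S$ satisfy
$$
\begin{gathered}
\|W_S\|_{op}\le C(\sqrt{Nz}+z),\qquad|\operatorname{tr}W_S|\le C(\sqrt{NKz}+z),\\
\|\mu_S\Xi_S^T\|_*\le C\|\mu\|_F(K+\sqrt z).
\end{gathered} \tag{10}
$$
To see this, apply Lemma B.1(1) and (2) with $y=2z$, and take a union bound over at most $e^z$ sets. For the last inequality, let $\Pi_S$ project onto the row space of $\mu_S$. Then $\|\mu_S\Xi_S^T\|_*\le\|\mu\|_F\|\Xi_S\Pi_S\|_F$, and $\|\Xi_S\Pi_S\|_F^2$ is chi-square with at most $K^2$ degrees of freedom.

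**Step II. One test without a change.** The $K\times r$ matrices $U$ with orthonormal columns have an $\eta/(2r)$-net in operator norm of size at most $(1+4r/\eta)^{Kr}\le(5A)^{Kk}$, by the volume bound. The corresponding projectors $UU^T$ form an $\eta$-net in nuclear norm. The number of triples $(r,S,P)$ with $P$ in the net is at most $kD^K(5A)^{Kk}\le e^{\eta x}$.

For each triple, $\langle P,W_S\rangle$ has the law of $\chi^2_{Nr}-Nr$. By Lemma B.2, with probability at least $1-e^{-x}$, all triples satisfy
$$
\langle P,W_S\rangle\le\Psi_{Nr}((1+\eta)x)\le(1+\eta)\Psi_{Nr}(x).
$$
Now use (10) with $z=x$. Passing from the net to all projectors adds at most $\eta\|W_S\|_{op}\le C\eta\beta$. Proposition 4.1 gives $\|\mu\|_F\le C\eta\sqrt\beta$. As $K\le\sqrt x$, the terms of (9) that contain $\mu$ add at most $C\eta\beta$. By (4), $Q_r\le(1+C\eta)\Psi_{Nr}(x)$ for all $r$, which is below the threshold.

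So a test that reads no change fires with probability at most $Ce^{-x}$. At a given time, some test fires with probability at most $p:=CDe^{-x}$. By (1),
$$
2p\le e^{-h},\qquad4pM\le1 . \tag{11}
$$

**Step III. Bound on $ARL_0$.** Let $a_t=P_\infty(\hat\tau>t)$, which equals $1$ for $t\le T_0$. We show by induction that $a_t\ge(1-2p)a_{t-1}$. The hypothesis for earlier times and (11) give
$$
a_{t-1}\ge(1-2p)^{M}a_{t-M}\ge a_{t-M}/2 . \tag{12}
$$
The tests at time $t$ are independent of $\{\hat\tau>t-M\}$. Hence $a_{t-1}-a_t\le p\,a_{t-M}\le2p\,a_{t-1}$, which completes the induction. Therefore
$$
ARL_0=\sum_{j\ge0}a_{T_0+j}\ge\frac1{2p}\ge e^h. \qquad\square
$$

### B.4 Proof of Theorem 4.2

We regard every test as defined even after $\hat\tau$. For $d\le D$, let $\mathcal B_d$ be the event that test $(\tau+d-1,d)$ does not fire.

Write $\mathcal E=\mathcal E(d)$ and suppose that $\mathcal E\ge\beta$. On the event of Proposition 4.1, inequality (2) and Lemma B.5 give
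$$
\|\mu-\Phi\Delta_d\|_F\le C\eta\sqrt{\mathcal E},\qquad\|\mu\|_F\le2\sqrt{\mathcal E},\qquad\|\mu_{S^*}\|_F^2\ge(1-C\eta)\mathcal E. \tag{13}
$$

**Step I. Detection at the optimal energy.** Let $d=d_\Delta\le D$, so that $\mathcal E\ge\beta$ by (4). The rank $r'$ of $\Delta_d$ satisfies $1\le r'\le\min\{r,k,K\}$.

Apply (10) with $z=x/A^7\ge K\log(eD)$. By (1), $K+\sqrt z\le C\sqrt x/A$. Hence, for every $S$, each of
$$
|\operatorname{tr}W_S|,\qquad k\|W_S\|_{op},\qquad\|\mu_S\Xi_S^T\|_*
$$
is at most $C\eta\mathcal E$. Taking the trace in (9) shows that $\|Y_S\|_F^2-NK$ is within $C\eta\mathcal E$ of $\|\mu_S\|_F^2$. Since $\hat S$ maximizes $\|Y_S\|_F$, (13) gives $\|\mu_{\hat S}\|_F^2\ge(1-C\eta)\mathcal E$.

Choose a projector $P$ of rank $r'$ whose range contains the columns of $(\Phi\Delta_d)_{\hat S}$. By (13), $\|(I-P)\mu_{\hat S}\|_F\le C\eta\sqrt{\mathcal E}$. Using (9) again,
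$$
Q_{r'}\ge\|P\mu_{\hat S}\|_F^2-C\eta\mathcal E\ge(1-\varepsilon/4)\mathcal E\ge(1+\varepsilon/2)\Psi_{Nr'}(x).
$$
The test fires, so
$$
P_\tau(\mathcal B_{d_\Delta})\le Ce^{-x/A^7}. \tag{14}
$$

**Step II. Detection with very high probability.** Let $d=D$ and $\mathcal E\ge A^6\beta$. By (13), some row $i$, determined by $Z$, has $\|\mu_i\|^2\ge\mathcal E/(2K)\ge A\beta/12$. With probability at least $1-2e^{-20x}$,
$$
\|Y_i\|^2-N\ge\|\mu_i\|^2-C\|\mu_i\|\sqrt x-C\sqrt{Nx}\ge\tfrac12\|\mu_i\|^2-C\beta\ge3\beta .
$$
The largest row of $Y$ belongs to $\hat S$. So $Q_1\ge3\beta\ge(1+\varepsilon/2)\Psi_N(x)$ by (4). Hence
$$
P_\tau(\mathcal B_D)\le4e^{-20x}. \tag{15}
$$

**Step III. Conditioning on no earlier alarm.** The event $\mathcal B_d$ is independent of $\{\hat\tau>\tau-M\}$. The laws $P_\tau$ and $P_\infty$ agree before time $\tau$. By (12),
$$
P_\tau(\mathcal B_d\mid\hat\tau\ge\tau)\le P_\tau(\mathcal B_d)\frac{a_{\tau-M}}{a_{\tau-1}}\le2P_\tau(\mathcal B_d). \tag{16}
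$$
Since $x/A^7\ge h/A^7+A^6$, part (a) follows from (14).

**Step IV. The cost of a missed change.** Consider a test with $d=1$, under any sequence of means. Given $Z$, the variable $Q_1+N$ is noncentral chi-square, so it stochastically dominates $\chi_N^2$. The threshold is at most $3\beta\le\frac34\Psi_N(16x)$. By (3), the test fires with probability at least $ce^{-16x}$.

Let $t_0=\tau+D-1$. The tests $(t_0+jM,1)$, for $j\ge1$, read disjoint sets of observations after $t_0$. Let $j_0$ be the index of the first one that fires. Then $j_0$ is independent of the data up to $t_0$, and $\mathbb Ej_0\le Ce^{16x}$.

**Step V. Bound on $ARL_1$.** The spatial rank never exceeds $k$, and lowering $r$ can only lower $d_\Delta$. So we may take $r\le k$. The hypothesis of (b) and (4) then give $d_\Delta\le D$. On every sample path,
$$
\hat\tau-\tau+1\le d_\Delta+D\,\mathbb 1(\mathcal B_{d_\Delta})+Mj_0\,\mathbb 1(\mathcal B_D).
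$$
By (14)–(16) and Step IV,
$$
ARL_1(\tau)\le d_\Delta+CDe^{-x/A^7}+CMe^{-4x}.
$$
By (1), the last two terms sum to at most $C/A\le\varepsilon$. $\square$

### B.5 Proof of Theorem 4.3

**Step I. Reduction to a fixed-sample test.** Put $\alpha=de^{-h}$. Some $\tau=T_0+1+jd$ has $P_\infty(\hat\tau\ge\tau)>0$ and
$$
P_\infty(\hat\tau<\tau+d\mid\hat\tau\ge\tau)\le\alpha .
$$
Otherwise $\alpha<1$ and $ARL_0<d\sum_{j\ge0}(1-\alpha)^j=e^h$, a contradiction.

The observations before $\tau$ are independent of the later ones, and their law does not depend on $\Delta$. Given $\hat\tau\ge\tau$, the event $\{\hat\tau<\tau+d\}$ is therefore a randomized test of size at most $\alpha$ based on $d$ observations. Moreover, $ARL_1(\tau)\ge d(1-\text{power})$. It remains to bound the power by $\kappa$.

**Step II. A given change.** Under the change, the log-likelihood ratio is normal with mean $\mathcal E(d)/2\le(1-\varepsilon)h$ and variance $\mathcal E(d)\le2h$. Split according to whether it exceeds $(1-\varepsilon/2)h$. By Chebyshev's inequality, the power is at most $8/(\varepsilon^2h)+\alpha e^{(1-\varepsilon/2)h}\le\kappa$. This proves (a).

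**Step III. Unknown loadings.** Let $m=Nr$. Let $\Delta$ be $r$-periodic, with $\vartheta=\sqrt{d/r}\,(\Delta(1),\dots,\Delta(r))$ uniform on the sphere $\|\vartheta\|^2=\rho d$ in $\mathbb R^m$. Subtract $\mathbf f_0$ from the $d$ observations and take normalized sums over residue classes modulo $r$. This gives a sufficient statistic $y\sim N(\vartheta,I_m)$.

The likelihood ratio of the mixture is $\Lambda=\mathbb E_\vartheta\exp(\langle\vartheta,y\rangle-\rho d/2)$. It is a nondecreasing function of $\|y\|$ with null mean one. So $\Lambda\le1/P(\chi_m^2\ge u)$ on $\{\|y\|^2\le u\}$.

Take $u=m+(1-\varepsilon/2)\Psi_m(h)$. Under the mixture, $\|y\|^2$ has mean $m+\rho d$ and variance $2m+4\rho d$. The average power is thus at most
$$
\frac{2m+4\rho d}{(\varepsilon\Psi_m(h)/2)^2}+\frac{\alpha}{P(\chi^2_m\ge u)}\le\frac C{\varepsilon^2h}+\frac{Cd}\varepsilon e^{-\varepsilon h/4},
$$
by Lemma B.2 with $a=\varepsilon/2$. Some $\vartheta$ has power no larger than the average, which proves (b). $\square$

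### B.6 Proof of Corollary 4.1

We begin with (b). Fix $\varepsilon\in(0,1/2)$ and take $D=\lceil4A^6d^*\rceil$. The hypotheses give $d^*\to\infty$ and $x=(1+o(1))h$, and they give $M\le T_0$ for large $h$. By concavity, $\Psi_{Nr}(x)\le(x/h)\Psi_{Nr}(h)$. For large $h$, every pair in $\mathcal C$ therefore has $\mathcal E(D)\ge3A^6\Psi_{Nr}(h)\ge A^6\beta$. Theorems 4.1 and 4.2 give $ARL_0\ge e^h$ and
$$
ARL_1(\tau)\le b+2+(1+\varepsilon)(x/h)d^*=(1+\varepsilon+o(1))d^*,
$$
uniformly over $\mathcal C$ and $\tau$.

For the lower bound, apply Theorem 4.3(b) with $d$ the largest multiple of $r$ not exceeding $(1-\varepsilon)d^*$. Then $\kappa\to0$, because $\log d=o(h)$. The periodic change lies in $\mathcal F_k$, has spatial rank at most $r$, and satisfies $\mathcal E(s)\ge\rho(s-r)$ for all $s$. So the pair belongs to $\mathcal C$, and its delay is at least $(1-\varepsilon-o(1))d^*$. Letting $\varepsilon\to0$ slowly proves (b).

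For (a), a bounded member of $\mathcal F_k$ is a finite sum of pure harmonics and a geometrically decaying term. Hence $\mathcal E(d)=\rho d+O(1)$, uniformly in $\tau$. The upper bound follows from (b) with $r=k$ and constant $b$, since $\Psi_{Nk}(h)\sim2h$. The lower bound follows from Theorem 4.3(a) with $d=\lfloor2(1-2\varepsilon)h/\rho\rfloor$. $\square$

### B.7 Proof of Proposition 4.2

Fix $v$ with $\|v\|^2=\rho$. Mix with equal weights the two laws with $\mathbf f_0=\pm v$, $\mathbf f_1=0$ and $\tau=T_0+1$. Relative to pure noise, the mixture has density
$$
e^{-\rho T_0/2}\cosh\Big(\sum_{t\le T_0}\langle v,\mathbf X(t)\rangle\Big)\ge e^{-\rho T_0/2}.
$$
The average of the two values of $\mathbb E[\hat\tau-T_0]$ is therefore at least $e^{h-\rho T_0/2}$. $\square$

### B.8 Proof of Corollary 4.2

Write $d_j=d_{\Delta^{(j)}}$. Consider the event that every test $(\tau_j+d_j-1,d_j)$ fires, and that no test fires at a time $t\le T$ whose last $M$ observations lie in one segment. The spacing ensures that each of the former tests reads only one change. By (11) and (14), this event has probability at least $1-Te^{-h}-\ell e^{-h/A^7}$.

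On this event, the first alarm lies in $[\tau_1,\tau_1+d_1)$. Testing resumes at a time that is at least $\tau_1+M$ and less than $\tau_2$. From then on, no test fires before $\tau_2$. Repeating the argument for each change, with $\tau_{\ell+1}=\infty$, proves the claim. $\square$
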